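# THE GAUSSIAN MODEL FOR THE CROSS-VALIDATION FUNCTION OF A DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### 1.1. A sample treated as a noisy curve.

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$, and put

$$e_\nu(x)=e^{-2\pi i\nu x},\qquad f_\nu=Ee_\nu(X_1),\qquad \hat f_\nu=\frac1n\sum_{j=1}^ne_\nu(X_j).$$

Wahba [16] smooths a density estimate by handling the $\hat f_\nu$ as though they came from a curve observed with Gaussian noise. With frequencies up to $k$ and $\lambda_\nu=(2\pi\nu)^{-4}$, her estimate is

$$f_{n,\lambda}(x)=1+\sum_{0<|\nu|\le k}\frac{\hat f_\nu}{1+\lambda/\lambda_\nu}\,e^{2\pi i\nu x}.\tag{1.1}$$

The smoothing parameter is the minimizer $\hat\lambda$ of the generalized cross-validation function

$$V_k(\lambda)=\sum_{\nu=1}^k\frac{\lambda^2|\hat f_\nu|^2}{(\lambda_\nu+\lambda)^2}\Big/\Big[\frac1{2k}\sum_{\nu=1}^k\frac{\lambda}{\lambda_\nu+\lambda}\Big]^2 .\tag{1.2}$$

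She takes $k=n/2$, and supports the analogy by computing means and covariances. These determine $EV_k(\lambda)$, but $\hat\lambda$ depends on the whole random function. We ask how large $k$ can be before *the law of the function* $V_k(\cdot)$ reveals that the noise is not Gaussian.

By the *Gaussian model* we mean the one in which $\hat f_\nu$ is replaced by $f_\nu+n^{-1/2}\int e_\nu(x)\,dB(F(x))$. Here $B$ is a Brownian bridge and $F$ is the distribution function of $f$, so all means and covariances are preserved. For $0\le q\le k$, let $\Delta_n(q,k)$ be the total variation distance between the laws of

$$(\hat f_1,\dots,\hat f_q,\ |\hat f_{q+1}|,\dots,|\hat f_k|)\tag{1.3}$$

under sampling and under the Gaussian model. It is nondecreasing in $q$ and $k$.

The distance between the two laws of the estimate (1.1), for fixed $\lambda$, is $\Delta_n(k,k)$. Since the functions $(\lambda_\nu+\lambda)^{-2}$ are linearly independent, the distance between the two laws of $V_k(\cdot)$ is exactly $\Delta_n(0,k)$.

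### 1.2. Earlier Gaussian approximations.

Generalized cross-validation for regression was developed by Craven and Wahba [4], and its distribution near $\lambda=0$ under Gaussian noise was studied by Wahba and Wang [18]. For densities, see also Wahba [17]. Hall and Marron [6] found the limit law of a cross-validated bandwidth. The work closest to our question is that of Maillard [9], who approximates cross-validation criteria for trigonometric series estimates by a Gaussian process in a neighborhood of the optimal model. Neither [6] nor [9] compares whole criterion functions in total variation.

Komlós, Major and Tusnády [8] place the empirical process uniformly near a Brownian bridge. Nussbaum [12] shows that density estimation is asymptotically equivalent to a white noise experiment, with transformations of the data allowed. These theorems do not say that a prescribed statistic has nearly the same law, in total variation, in both models.

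Peled [13] proves a local limit theorem for a fixed number of power sums of uniform points. Johansson and Lambert [7] treat a growing number of power sums for the eigenvalues of a random unitary matrix. The recent dimension-free bound of Maitre [10] is stated in terms of the relative entropy of one summand. That is infinite here, because a summand lies on a curve. For the periodogram of a time series, functionals such as the maximum are known to behave as in the Gaussian case (Davis and Mikosch [5]).

Crystallographers know the $\sqrt n\hat f_\nu$ as normalized structure factors. For uniform points, one squared modulus is nearly exponential (Wilson [19]), while the phases at frequencies $a$, $b$ and $a+b$ interact with strength $n^{-1/2}$ (Cochran [3]). There are of order $k^2$ such triples, so joint normality of the coefficients fails once $k$ is of order $\sqrt n$. No argument that first proves the coefficients to be Gaussian can pass this point.

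### 1.3. The answer, and the role of periodicity.

We assume throughout that

$$f\text{ is strictly positive on }[0,1],\text{ and }f,\ f'\text{ are absolutely continuous.}\tag{1.4}$$

Two integrations by parts then give

$$f_\nu=\frac{f(0)-f(1)}{2\pi i\nu}+O(\nu^{-2}).\tag{1.5}$$

The answer depends on whether the first term vanishes.

If $f(0)=f(1)$, we prove that $\Delta_n(0,k)\to0$ whenever $k=o(n/\log^{64}n)$. The two models can then be coupled so that, with probability tending to one, their cross-validation functions are *equal for every* $\lambda$. The same holds for any other statistic computed from $|\hat f_1|,\dots,|\hat f_k|$. For $f\equiv1$, the variables $n|\hat f_\nu|^2$, $\nu\le k$, are thus close in total variation to independent exponentials. This range is optimal up to the logarithmic factor, since the approximation fails when $k$ is proportional to $n$, and in particular at $k=n/2$.

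If $f(0)\ne f(1)$, the approximation already fails when $k$ is proportional to $\sqrt n$. At those frequencies the mean of $\hat f_\nu$ is as large as its noise, and the modulus of their sum carries information about the phase of the noise.

In Section 2 we show that the law of the coefficients is smooth even where it is far from Gaussian. In Section 3 we use this to eliminate the phases and prove the approximation. Section 4 contains the negative results, and Section 5 lists what is left open.

## 2. Smoothness of the Law of the Sample Fourier Coefficients.

This section makes no use of cross-validation or periodicity. We need only $f\ge c_0$ for some $c_0\in(0,1)$.

### 2.1. Notation.

Constants $C,c_1>0$ depend only on $f$ and may change from line to line, and $n$ is large. Put $M=\lceil\log^2n\rceil$. A quantity is *negligible* if it is $O(n^{-p})$ for every fixed $p$, uniformly in the other parameters. For example, $2^{-M}$ is negligible.

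Let $A=\{\pm1,\dots,\pm k\}$ and $H=\{z\in\mathbb C^A:z_{-a}=\bar z_a\}$. This is a real Euclidean space of dimension $2k$, with $\langle z,z'\rangle=\sum\bar z_az'_a$. Fourier transforms on $H$ are taken with the real pairing $t\cdot z=\sum t_az_a$. Put

$$e(x)=(e_a(x))_{a\in A},\qquad \mu=(\sqrt nf_a)_{a\in A},\qquad Y=n^{-1/2}\big(e(X_1)-Ee(X_1)\big).$$

Let $\varphi$ be the characteristic function of $Y$, and $\psi$ that of the centered Gaussian vector with the same covariance. The vector $(\sqrt n\hat f_a)$ has characteristic function $e^{it\cdot\mu}\varphi^n$ under sampling and $e^{it\cdot\mu}\psi^n$ in the Gaussian model. We shall also add a minute noise, with characteristic function $\omega(t)=\exp(-n^{-20}|t|^2/2)$.

If $\sigma$ is the Fourier transform of a complex measure, $\|\sigma\|$ denotes the total variation norm of that measure. This norm is submultiplicative, and characteristic functions have norm one. For $u\in H$,

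$$\|(e^{it\cdot u}-1)\sigma\|\le\|(t\cdot u)\sigma\|.\tag{2.1}$$

For a tuple $\mathbf a=(a_1,\dots,a_R)\in A^R$, write $t^{\mathbf a}=t_{a_1}\cdots t_{a_R}$. An *array of order* $R$ is a family $P=(P_{\mathbf a})_{\mathbf a\in A^R}$ of complex numbers. We put $P(t)=\sum P_{\mathbf a}t^{\mathbf a}$ and $|P|^2=\sum|P_{\mathbf a}|^2$.

### 2.2. A bound for derivatives.

**Lemma 1.** *Let $k\le n/M^5$. If $l+l'\ge n/2$ and $P$ has order $1\le R\le2M$, then*

$$\|P(t)\varphi^l\psi^{l'}\omega^n\|\le M^{2R}|P|.\tag{2.2}$$

*Moreover,*

$$\|\varphi^n(1-\omega^n)\|+\|\psi^n(1-\omega^n)\|\le1/n.\tag{2.3}$$

Multiplication by $t_a$ corresponds to differentiating a density, so (2.2) says that each derivative costs only a power of $\log n$. Splitting off a smooth component and integrating by parts is a standard method; see Bally and Caramellino [1]. So is distributing derivatives over the factors of a convolution; see Bobkov, Chistyakov and Götze [2]. Integration by parts alone loses a factor $k$ here, which steps (ii) and (iii) remove.

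**Proof:** In steps (i)–(iii) the points are uniform. Put

$$d_x=in^{-1/2}\,t\cdot e(x),\qquad\varphi_0=\int_0^1e^{d_x}dx.$$

*(i) Moving the points.* Take $m_0=\lfloor n/M^4\rfloor$ points, and put

$$W=n^{-1/2}\sum_je(X_j),\qquad G=\frac1{m_0}\sum_je(X_j)\otimes e(X_j).$$

Then $EG=I$. We use the matrix Chernoff inequality [15, Theorem 1.1] in the following form. If independent positive semidefinite $d\times d$ matrices have norms at most $\rho$ and their sum has mean $I$, then the sum differs from $I$ by $1/4$ or more in operator norm with probability at most $2de^{-c_1/\rho}$. Here $\rho=2k/m_0\le C/M$, so that probability is negligible.

Let $\kappa\in[0,1]$ be a fixed Lipschitz function of $\|G-I\|_{\rm op}$, equal to 1 below $1/4$ and to 0 above $1/2$. Put $\alpha=E[\kappa e^{it\cdot W}]$. Then $\|\varphi_0^{m_0}-\alpha\|$ is negligible.

Let $D=\operatorname{diag}(-2\pi ia)$, so that $e'=De$. Given $u\in H$, define on $\{\kappa>0\}$

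$$w=G^{-1}D^{-1}u,\qquad h_j=\frac{\sqrt n}{m_0}\langle e(X_j),w\rangle .$$

With $\partial_j=\partial/\partial X_j$ we have $\sum_jh_j\partial_jW=u$. Integration by parts on the torus therefore gives

$$\|(t\cdot u)\alpha\|^2\le E(\operatorname{div}\kappa h)^2\le\sum_{i,j}E\big(\partial_i(\kappa h_j)\big)^2,$$

the last step by Parseval's identity and the Cauchy–Schwarz inequality. The terms containing $\partial_i\kappa$ contribute a negligible multiple of $|D^{-1}u|^2$.

On $\{\kappa>0\}$ we have $|w|\le2|D^{-1}u|$, and $\sum_j\langle e(X_j),v\rangle^2\le2m_0|v|^2$ for every $v\in H$. Also

$$\partial_iw=-m_0^{-1}G^{-1}\big[De(X_i)\langle e(X_i),w\rangle+e(X_i)\langle De(X_i),w\rangle\big].$$

Hence $\sum_i|\partial_iw|^2\le Ck^3|w|^2/m_0\le Ck^2|w|^2$, and

$$\sum_{i,j}(\partial_ih_j)^2\le\frac{Cn}{m_0}\Big(|Dw|^2+\sum_i|\partial_iw|^2\Big)\le\frac{Cnk^2}{m_0}|w|^2 .$$

It follows that

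$$\|(t\cdot u)\alpha\|\le Ck(n/m_0)^{1/2}|D^{-1}u|.\tag{2.4}$$

Since $\|(t\cdot u)\omega\|\le n^{10}|u|$, the same bound holds with $(\varphi_0\omega)^{m_0}$ in place of $\alpha$. Taking $u=n^{-1/2}D^je(x)$, we obtain for the $x$-derivatives of $d_x$

$$\|d_x^{(j)}(\varphi_0\omega)^{m_0}\|\le C(k/m_0)^{1/2}(2\pi k)^j\le(2\pi k)^j,\qquad j\ge1.\tag{2.5}$$

*(ii) Fixing one point.* Put

$$m=Mm_0+1,\qquad\Omega=(\varphi_0\omega)^m,\qquad v_x=e^{d_x}/\varphi_0-1 .$$

Each $v_x$ will be multiplied by a factor $\Omega$. The resulting identities extend by continuity across the zeros of the analytic function $\varphi_0$.

The $M$th $x$-derivative of $e^{d_x}$ is $e^{d_x}$ times a sum of at most $M^M$ products of derivatives of $d_x$, each of total order $M$. By (2.5), $\|v_x^{(M)}\Omega\|\le(2\pi kM)^M$. Write $v_x=\sum_{b\ne0}\tilde v_be_b(x)$. Then $\|\tilde v_b\Omega\|\le(kM/|b|)^M$, so the frequencies $|b|>2kM$ contribute negligibly.

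Now let $W$ be the sum formed from $m$ points and their noise, so that $W$ has characteristic function $\Omega$. By symmetry, for $b\neq0$,

$$\tilde v_b\Omega=E[\xi_be^{it\cdot W}],\qquad\xi_b=\frac1m\sum_{j=1}^me_{-b}(X_j).$$

The $\xi_b$ are centered and orthogonal, with $E|\xi_b|^2=1/m$. Thus, up to an error of negligible norm,

$$v_x\Omega=E\Big[\sum_{0<|b|\le2kM}\xi_be_b(x)\,e^{it\cdot W}\Big].\tag{2.6}$$

The sum in brackets has second moment $4kM/m\le C/M$. In particular $\|v_x\Omega\|\le1/2$.

*(iii) Taking a logarithm.* Since $v_x'=d_x'(1+v_x)$,

$$d_x'=\frac{\partial}{\partial x}\sum_{r=1}^M\frac{(-1)^{r-1}}rv_x^r+d_x'(-v_x)^M .$$

Multiply by $\Omega^{M+1}$. The last term then has norm at most $2\pi k2^{-M}$. Take the coefficient of $e_a(x)$, and apply (2.6) to independent groups of $m$ points. With $W$ now the sum over $M+1$ groups, we get

$$it_a\Omega^{M+1}=E[\rho_ae^{it\cdot W}]+\varepsilon_a,\qquad a\in A,\tag{2.7}$$

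where $\sum_a\|\varepsilon_a\|\le1$ and

$$\rho_a=\sqrt n\sum_{r=1}^M\frac{(-1)^{r-1}}r\sum_{\substack{b_1+\dots+b_r=a\\0<|b_i|\le2kM}}\xi^{(1)}_{b_1}\cdots\xi^{(r)}_{b_r}.$$

Distinct products in this formula are orthogonal. So the $\rho_a$ are orthogonal, and

$$E|\rho_a|^2\le\frac nm\sum_{r\ge1}(4kM/m)^{r-1}\le\Gamma^2,\qquad\Gamma=2M^{3/2}.$$

*(iv) Products, and general $f$.* Multiply $R$ copies of (2.7), using independent weights. Fix the positions at which an $\varepsilon$ is chosen, and fix the frequencies at those positions. By orthogonality, the sum over the other $R'$ positions has norm at most $\Gamma^{R'}|P|$. Since $\sum_a\|\varepsilon_a\|\le1$, this gives

$$\|P(t)\Omega^{(M+1)R}\|\le(\Gamma+1)^R|P|.\tag{2.8}$$

The characteristic function of a vector $Z\sim N(0,s^2I)$ satisfies the analogue of (2.7), with $\rho_a=Z_{-a}/s^2$ and $\varepsilon_a=0$. It therefore satisfies the analogue of (2.8) with $\Gamma=1/s$.

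We have $n\operatorname{Var}(t\cdot Y)\ge c_0|t|^2$. If $l'\ge n/4$, then $\psi^{l'}$ contains $R$ such Gaussian factors with $s^2=c_0/4R$, and (2.2) follows.

Otherwise $l\ge n/4$. Write $f$ as a mixture in which the uniform density has weight $c_0$. Outside an event of probability $e^{-c_1n}$, at least $c_0n/8$ of the $l$ points come from the uniform component. This exceeds the number $(M+1)Rm\le Cn/M$ needed in (2.8). On the exceptional event we use $R$ factors $\omega$ instead, at a cost of $e^{-c_1n}(n^{10}+1)^R|P|\le|P|$. This proves (2.2).

The same splitting shows that, up to a negligible error, $\varphi^n$ is $\alpha$ times a transform of norm at most one. Also $\|(t\cdot u)\psi^n\|\le C|u|$. Average (2.1) over a vector $u$ with characteristic function $\omega^n$, for which $E|u|\le n^{-9}$. Together with (2.4), this gives (2.3). ∎

## 3. The Cross-Validation Function in the Periodic Case.

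### 3.1. The approximation theorem.

**Theorem 1.** *Let $f$ satisfy (1.4) and $f(0)=f(1)$. For all $n\ge2$, $k\geq1$ and $0\le q\le k$,*

$$\Delta_n(q,k)\le C(\log n)^{32}\Big(\sqrt{\frac kn}+\frac q{\sqrt n}+n^{-1/10}\Big).\tag{3.1}$$

We have not tried to optimize the power of the logarithm. The proof occupies the rest of this section.

**Proof:** By monotonicity we may suppose that $q\ge n^{2/5}$, raising $k$ with $q$ if necessary. We may also suppose that $\delta=\sqrt{k/n}\le M^{-16}$, since otherwise (3.1) is trivial.

Let $\Pi(z)=(z_1,\dots,z_q,|z_{q+1}|,\dots,|z_k|)$. Write $\|\sigma\|_\Pi$ for the total variation norm of the image under $\Pi$ of the measure with transform $\sigma$. Thus $\|\sigma\|_\Pi\le\|\sigma\|$.

Let $\mu'$ be $\mu$ with the coordinates $|a|>q$ set to zero. By (1.5), $|\mu-\mu'|\le C\sqrt n\,q^{-3/2}\le Cq/\sqrt n$. Put

$$\Psi_{l,l'}=e^{it\cdot\mu'}\varphi^l\psi^{l'}\omega^n .$$

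Add the noise by (2.3), and change $\mu$ to $\mu'$ by (2.1) and (2.2). Then replace the summands one at a time, as in Lindeberg's method. This gives

$$\Delta_n(q,k)\le\max_{l+l'=n-1}\|n(\varphi-\psi)\Psi_{l,l'}\|_\Pi+CM^2q/\sqrt n .\tag{3.2}$$

Let $g(s)=(1+|s|)^{-2}$. Then $|f_s|\le Cg(s)$ and $g(s)g(s')\le g(s+s')$. Expand the moments of $Y$ in terms of the $f_s$, and use Wick's formula for the Gaussian moments. We find that the Taylor term of degree $r\ge2$ of either $n\varphi$ or $n\psi$ is given by a symmetric array with entries bounded by

$$C^rn^{1-r/2}g(a_1+\dots+a_r).\tag{3.3}$$

There are no linear terms, and the expansion of $\varphi-\psi$ starts at degree three. Lemma 1 bounds this cubic term only by $CM^6k/\sqrt n$. To improve on that, we use the invariance of $\Pi$.

### 3.2. Slow rotations of the phases.

Unless $f$ is uniform, different coefficients are correlated even in the Gaussian model, so rotating a single phase changes their law appreciably. We therefore rotate by an angle that varies slowly with the frequency. This device comes from the theory of the Mermin–Wagner theorem [11]; see Pfister [14].

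Put $L=M^{14}$ and $j_0=\lceil q/L\rceil+1$. For $j\ge j_0$ let

$$\chi_j(a)=\operatorname{sgn}(a)\,\big(1-\big||a|/L-j\big|\big)_+ .$$

Each $\chi_j$ is odd, has Lipschitz constant $1/L$, and vanishes for $|a|\le q$. At most $k$ of them are nonzero on $A$. Also $j_0L\le3q$, and

$$\sum_{j\geq j_0}\chi_j(a)=\operatorname{sgn}(a)\qquad\text{for }|a|\ge j_0L.\tag{3.4}$$

Define

$$\mathcal D_j\sigma(t)=-i\frac d{ds}\,\sigma\big((e^{is\chi_j(a)}t_a)_{a\in A}\big)\Big|_{s=0}.$$

The rotation $z_a\mapsto e^{is\chi_j(a)}z_a$ preserves $\Pi$. Hence $\|\mathcal D_j\sigma\|_\Pi=0$ for every Schwartz function $\sigma$. The operator $\mathcal D_j$ annihilates $e^{it\cdot\mu'}\omega^n$, and

$$\mathcal D_jt^{\mathbf a}=\gamma_j(\mathbf a)t^{\mathbf a},\qquad\gamma_j(\mathbf a)=\sum_i\chi_j(a_i).$$

Call $\mathbf a$ *charged* if $|\gamma_j(\mathbf a)|\ge1/(2M)$ for some $j$, and choose one such $j=j(\mathbf a)$. Apply $\mathcal D_j$ to $t^{\mathbf a}\Psi_{l,l'}$. Modulo a transform of $\Pi$-norm zero, we obtain

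$$t^{\mathbf a}\Psi_{l,l'}\equiv-\frac{t^{\mathbf a}}{\gamma_j(\mathbf a)}\Big[l(\mathcal D_j\varphi)\Psi_{l-1,l'}+l'(\mathcal D_j\psi)\Psi_{l,l'-1}\Big],\tag{3.5}$$

where a term with coefficient $l=0$ or $l'=0$ is omitted.

The Taylor term of degree $r$ of $n\mathcal D_j\varphi$ or $n\mathcal D_j\psi$ can be written as a sum over tuples $\mathbf b$ with $\chi_j(b_1)\ne0$. Writing $s=b_1+\dots+b_r$, its coefficients are bounded by

$$C^rn^{1-r/2}g(s)\quad(r\ge3),\qquad\qquad C|s|g(s)/L\quad(r=2).\tag{3.6}$$

For $r\ge3$ this follows from (3.3) on replacing $\gamma_j(\mathbf b)$ by $r\chi_j(b_1)$, as symmetry permits. For $r=2$ we use $|\chi_j(b_1)+\chi_j(b_2)|\le|s|/L$, and exchange the two entries when $\chi_j(b_1)=0$.

We truncate all expansions below degree $M$. Let $\mathcal R$ be the remainder for any of $n\varphi$, $n\psi$, $n\mathcal D_j\varphi$, $n\mathcal D_j\psi$. In integral form, $\mathcal R$ is an average of products of a factor $e^{ist\cdot Y}$ and $M$ linear forms in $t$, with total weight at most $n/(M-1)!$. The coefficient vector of each form has length at most $|Y|$. For $Y$ and for its Gaussian counterpart, $E|Y|^M\le(C\delta)^M(M-1)!$. So if $P$ has order $0\le R<M$ and $l+l'\ge n/2$, Lemma 1 gives

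$$\|P(t)\,\mathcal R\,\Psi_{l,l'}\|\le n(CM^4\delta)^M|P|,\tag{3.7}$$

which is a negligible multiple of $|P|$.

### 3.3. Repeated elimination of charged terms.

Start with the terms of degrees $3,\dots,M-1$ in $n(\varphi-\psi)$, multiplied by $\Psi_{l,l'}$ as in (3.2). Set a term aside if its tuple has length at least $M$ or is uncharged. To every other term apply (3.5), expand as in (3.6), and repeat.

Each application appends a *block* of at least two entries to the tuple. The procedure therefore stops. All tuples have length less than $2M$, and $l+l'\ge n/2$ throughout.

A tuple produced in this way consists of blocks of lengths $r_0\ge3$ and $r_1,\dots,r_h\ge2$. For $i\ge1$, the first entry of block $i$ lies in the support of the same $\chi_j$ as some earlier entry. Choose one such entry and call it the *parent*. The first entry then equals $\pm(\text{parent})+w_i$, with $|w_i|<2L$.

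The *type* $\tau$ of a term records the block lengths and, for each $i\ge1$, the position of the parent, the sign, and which of $\varphi,\psi$ was differentiated. A given type and tuple arise at most once. The terms of type $\tau$ share a factor $\Psi$, and their coefficients form an array $P_\tau$ of order $R_\tau=\sum r_i$.

Let $s_i$ be the sum of the entries of block $i$, and call the $s_i$ and $w_i$ the *offsets*. Given the type and the offsets, a tuple is determined by its *free entries*. These are all entries of block 0 except the last, and all entries of each later block except the first and last.

The bounds (3.3) and (3.6) depend only on the type and the offsets, and each use of (3.5) contributes a further factor of at most $2M$. Square these bounds, allow $2k$ values for each free entry, and sum over the offsets. Since $\sum s^2g(s)^2<\infty$, we obtain

$$|P_\tau|\le\eta_\tau:=C^{r_0}\sqrt k\,\delta^{r_0-2}\prod_{i=1}^h\eta(r_i),\tag{3.8}$$

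where

$$\eta(2)=CML^{-1/2},\qquad\eta(r)=C^rML^{1/2}\delta^{r-2}\quad(r\ge3).$$

A type has at most $4M$ extensions by a block of given length. By our choices of $L$ and $\delta$,

$$\sum_{r\ge2}4M(2M^2)^r\eta(r)\le CM^6L^{-1/2}+CM^8L^{1/2}\delta\le C/M\le\tfrac12 .$$

Summing over all types, including those met at intermediate stages, gives

$$\sum_\tau2^{R_\tau}M^{2R_\tau}\eta_\tau\le CM^6\sqrt k\,\delta .\tag{3.9}$$

By Lemma 1 and (3.9), the terms of length at least $M$ have total norm at most $C2^{-M}M^6\sqrt k\,\delta$, which is negligible. The Taylor remainders are negligible too. To see this, divide the charged terms of each type into at most $k$ arrays according to $j(\mathbf a)$, apply (3.7) to each array, and sum by (3.9).

It remains to bound the uncharged terms of length less than $M$.

### 3.4. Uncharged terms are rare.

**Lemma 2.** *Fix a type of order $R<M$, and fix the offsets. Among all choices of the free entries in $A$, the proportion giving an uncharged tuple in $A^R$ is at most $CR^2(L/k+q^2/k^2)$.*

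**Proof:** Each entry is an affine function of the free entries, with integer coefficients. Call its linear part its *form*. By induction over the blocks, no form is zero. The two entries of a block of length two have opposite forms.

Consider the last block of length at least three, and let $\ell_1,\ell_2$ be the forms of its last two entries. Then $\ell_1$ is a free entry $x$, and $\ell_2=-x-\ell_0$, where $\ell_0$ is a nonzero form not involving $x$. So $\ell_1$ and $\ell_2$ are linearly independent.

Let $\mathcal C_i$ be the set of positions with form $\pm\ell_i$. No other entry of this block or of an earlier one involves $x$. Each later block contributes both or neither of its positions to $\mathcal C_i$. Hence $\mathcal C_1$ and $\mathcal C_2$ both have odd cardinality.

We discard two kinds of choices.

First, discard those for which two entries, whose forms are not equal up to sign, have absolute values within $2L$ of each other. Each such event confines a nonzero integer form to $O(L)$ values. The proportion discarded is at most $CR^2L/k$.

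Second, discard those for which some entry of $\mathcal C_1$ and some entry of $\mathcal C_2$ both have absolute value below $j_0L$. Each such event confines two independent integer forms to $O(q)$ values each. The proportion discarded is at most $CR^2q^2/k^2$.

For any remaining choice, one of the two sets, say $\mathcal C$, has all its entries at least $j_0L$ in absolute value. At most $2R$ of the functions $\chi_j$ are nonzero at an entry of $\mathcal C$, and these functions vanish at all entries outside $\mathcal C$. By (3.4), the corresponding $\gamma_j(\mathbf a)$ add up to $\sum_{i\in\mathcal C}\operatorname{sgn}(a_i)$, which is an odd integer. One of them has absolute value at least $1/(2R)$, so the tuple is charged. ∎

Repeat the computation of (3.8) with Lemma 2. The uncharged part of $P_\tau$ has norm at most $CR_\tau(\sqrt{L/k}+q/k)\eta_\tau$. By Lemma 1, (3.9) and the inequality $R_\tau\le2^{R_\tau}$, all uncharged terms together contribute at most

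$$CM^6\sqrt k\,\delta\,\big(\sqrt{L/k}+q/k\big)=CM^6\big(M^7\delta+q/\sqrt n\big).$$

Substitution in (3.2) completes the proof of Theorem 1. ∎

We remark that when $q=k\le\sqrt n$, neither rotation nor periodicity is needed. In that case $\mu'=\mu$, and (3.3) holds with $g(s)=(1+|s|)^{-1}$, which is square summable. Applying Lemma 1 directly to the Taylor terms gives, under (1.4) alone,

$$\Delta_n(0,k)\le\Delta_n(k,k)\le CM^6k/\sqrt n .\tag{3.10}$$

## 4. Where the Gaussian Model Fails.

**Theorem 2.** *Let $f$ satisfy (1.4), let $\theta>0$, and let $q,k$ depend on $n$. Then $\liminf\Delta_n(q,k)>0$ in each of the following cases:*

*(a) $f(0)=f(1)$, $q=0$ and $k\ge\theta n$;*

*(b) $f(0)\ne f(1)$, $q=0$ and $k\ge\theta\sqrt n$;*

*(c) $k\geq q\ge\theta\sqrt n$.*

Theorem 1 and (a) locate the threshold for $V_k$ at $n$, up to logarithmic factors, when $f(0)=f(1)$. Likewise (3.10) and (b) locate it at $\sqrt n$ when $f(0)\ne f(1)$. Part (c) is a version of the classical phase relation [3]. It shows that Theorem 1 retains essentially as many of the initial phases as it can.

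**Proof:** Constants may now depend on $\theta$. Let $K=\lfloor\theta n/9\rfloor$ in case (a), and $K=\lfloor\theta\sqrt n/9\rfloor$ otherwise. Put $S_a=\sqrt n(\hat f_a-f_a)$. In cases (a) and (b) let

$$U_a=n|\hat f_a|^2-nE|\hat f_a|^2=(\mu_{-a}S_a+\mu_aS_{-a})+(S_aS_{-a}-ES_aS_{-a}).\tag{4.1}$$

In case (c) let $U_a=S_a+S_{-a}$. For a fixed integer $h\ge0$, consider

$$Q=\sum_{2K<a\le3K}\ \sum_{4K<b\le5K}U_aU_bU_c,\qquad c=a+b+h .$$

For large $n$, this is the same function of (1.3) in both models. The frequencies $a,b,c$ lie in three bands separated by at least $K$.

Let $E_1$ and $E_0$ denote expectation under sampling and in the Gaussian model. By the Cauchy–Schwarz inequality,

$$(E_1Q-E_0Q)^2\le2\Delta_n(q,k)\,(E_1Q^2+E_0Q^2).$$

It is enough to show that $|E_1Q-E_0Q|\ge c_1K$ and that both second moments are $O(K^2)$.

We expand moments as sums, over partitions of the factors $S$, of products of cumulants. Because of the centering, no part is a singleton, and no part consists of just the two factors of one $U$. A part of size $r$ whose frequencies sum to $s$ contributes $O(n^{1-r/2}g(s))$. Here $g(s)=(1+|s|)^{-2}$ in case (a), and $g(s)=(1+|s|)^{-1}$ otherwise. In the Gaussian model only pairs occur. Under sampling,

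$$\operatorname{cum}(S_a,S_b,S_{-c})=n^{-1/2}\big(f_{-h}+O(K^{-2})\big).\tag{4.2}$$

Apart from this triple and its conjugate, any three of $\pm a,\pm b,\pm c$ have a sum of absolute value at least $K$.

In $Q^2$, denote the second set of frequencies by $a',b',c'$. Call a pair *close* if its frequencies are $\pm(a,-a')$, $\pm(b,-b')$ or $\pm(c,-c')$. With $x=a-a'$ and $y=b-b'$, these pairs contribute $O(g(x))$, $O(g(y))$ and $O(g(x+y))$ respectively. Every other pair, in $Q$ or in $Q^2$, contributes $O(g(K))$.

*Case (a).* Take $h=0$. In the three bands $\mu_a=O(n^{-3/2})$, and each fixed moment of $S_a$ is bounded. Dropping the linear part of (4.1) therefore changes $Q$ by $O(K^2n^{-3/2})=o(K)$ in $L_2$, in both models. We drop it.

In the mean of one summand of $Q$, every partition contributes $O(K^{-2})$, except the partition into (4.2) and its conjugate. Thus $E_1Q-E_0Q=K^2/n+O(1)$, which is of exact order $K$.

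Each of the $K^4$ summands of $Q^2$ has twelve factors. A partition into at most four parts, or one containing a pair that is not close, contributes $O(K^{-2})$ per summand. Any other partition into five parts has a close pair and a factor $1/n$, so its total is $O(K^3/n)$. A partition into six close pairs has total at most $CK^2\sum_{x,y} g(x)g(y)$. All these totals are $O(K^2)$.

*Case (b).* By (1.5) we can fix $h$ with $\operatorname{Im}f_{-h}\ne0$. Now $\mu_a=O(1)$ in the three bands. A triple, or a pair that is not close, contributes $O(1/K)$. A part of size four or more contributes $O(K^{-2})$.

Only partitions with a part of size at least three enter $E_1Q-E_0Q$. Each contributes $O(K^{-2})$ per summand, unless it consists of (4.2) alone or of its conjugate alone. Therefore

$$E_1Q-E_0Q=\frac2{\sqrt n}\sum_{a,b}\operatorname{Re}(\mu_{-a}\mu_{-b}\mu_cf_{-h})+O(1).$$

By (1.5),

$$\mu_{-a}\mu_{-b}\mu_c=\frac{i\,n^{3/2}(f(0)-f(1))^3}{(2\pi)^3abc}+O(1/K).$$

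The real parts in the sum thus have one sign and are bounded away from zero. The difference of means is of exact order $K^2/\sqrt n$, that is, of order $K$.

In $Q^2$, a partition contributes $O(K^{-2})$ per summand unless all its parts are close pairs, with at most one exception of size at most three.

If there is no exception, every band has a close pair. By Young's inequality the total is then at most

$$CK^2\sum_{x,y}g(x)g(y)g(x+y)\le CK^2\Big(\sum_sg(s)^{3/2}\Big)^2=O(K^2).$$

If there is one exception, a band without a close pair must place at least two factors in the exceptional part. So at least two bands have close pairs, and the total is $O(K^{-1}K^2\log^2K)$. Both second moments are therefore $O(K^2)$.

*Case (c).* Take $h=0$, and repeat the computation of case (b) with every $\mu_a$ replaced by 1 and with no quadratic part. The difference of means is $2K^2/\sqrt n+O(1)$, and the second moments are again $O(K^2)$. ∎

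## 5. Further Work.

When $f(0)=f(1)$, we have not settled the range between $n/\log^{64}n$ and $o(n)$. We expect $k=o(n)$ to be the exact condition. Our expansions have length growing with $n$, and it seems that a different argument would be needed to remove every logarithm.

Theorem 2(a) concerns the whole function $V_{n/2}$. It does not say that the minimizer $\hat\lambda$ distinguishes the two models, or that $\hat\lambda$ is a poor choice.

Positivity of $f$ is essential to our proof of Lemma 1. The beta mixtures used in the experiments of [16] vanish at the endpoints and are not covered.

Finally, [16] suggests extending the method to several dimensions. The gain $L^{-1/2}$ in $\eta(2)$ is special to one dimension, since the same count on a $d$-dimensional lattice of frequencies gives $L^{d/2-1}$. We do not know whether Theorem 1 has an analogue for nonuniform densities when $d\ge2$.
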